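\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\vl}{\underline{v}}
\newcommand{\tn}{\theta^{\circ}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\emph{Step #1}}

\title{An Exponential Gap Law and a Critical Penetration Rate for Robust Safety of
Linearized Mixed-Autonomy Traffic with Delays and Time-Varying Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters for a connected and automated vehicle (CAV) are meant to protect the human-driven vehicles (HVs) behind it as well. We determine the asymptotic cost of such a guarantee, over all causal controllers. The CAV has bounded speed and a positive actuator delay, and it follows a head vehicle that may brake. The HVs obey the optimal velocity model with an affine range policy and are individually stable. Their sensitivities may vary arbitrarily in time within a set that contains a neighborhood, however small, of a string unstable driver. We prove that the least initial gap with which the CAV can keep $N$ followers collision-free in the worst case is $\exp(\gamma N+O(\log^2N))$, where $\gamma>0$ is the amplification rate of the uncontrolled drivers. With constant known sensitivities, a gap $O(N)$ suffices. The lower bound allows instantaneous feedback from every follower, yet it is matched by an always feasible barrier filter that measures none of them. For CAVs placed independently at random in an infinite lane, with no additive driver errors, this yields the critical penetration rate $p_c=1-e^{-\gamma}$. Above $p_c$, decentralized filters guarantee safety at a finite mean spacing. Below $p_c$, no controller does, even a centralized one. For nonlinear range policies that are string unstable throughout the operating range, we find the exact exponential rate of the gap needed to keep traffic waves small.
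\end{abstract}

\section{Introduction}

A few connected and automated vehicles (CAVs) can damp the waves created by many human-driven vehicles (HVs)~\cite{cui,stern}. Leading cruise control adds feedback from the vehicles behind the CAV~\cite{wang}, and safety-critical traffic control uses this feedback to protect those vehicles from rear-end collisions~\cite{stc,pair}. Zhao and Yu~\cite{source} extend the latter approach to actuator delay, sensor delay, and an unpredictable head vehicle. They combine a predictor and an observer with one control barrier function (CBF) for each follower.

The guarantee in~\cite{source} is conditional in two ways. First, one scalar input must satisfy all the CBF constraints, and the implemented quadratic program (QP) relaxes the follower constraints by slack variables. Second, the coefficients of the linearized drivers are known constants. The underlying question is therefore open: how many followers can a CAV be guaranteed to protect, and how does this number depend on its gap, its delays, and its information?

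Existing limits concern stability or particular controllers. Disturbance growth in strings under linear control is classical~\cite{seiler}, and~\cite{farnam} proves an impossibility result for general distributed controllers in fully automated strings. In mixed traffic, the limitations of sparse control are discussed in~\cite{cui,rings}. Robustness of connected cruise control to uncertain drivers ahead is studied in~\cite{hajdu}. Closest to our question, Wu, Bayen, and Mehta~\cite{wu} optimize a linear CAV law under a headway constraint and find numerically how many HVs it can stabilize; see also~\cite{li}. Bahavarnia and Taha~\cite{bt1,bt2} compute penetration rates that stabilize a ring under bounded linear gains. These penetration rates depend on the chosen controller family. They leave open whether a nonlinear controller that observes every follower could do much better.

This paper answers the question, for long platoons, when driver sensitivities may vary in time within an arbitrarily small neighborhood of a string unstable driver. Throughout, the drivers are individually stable, the actuator delay is positive, and the CAV speed is bounded. Guarantees are meant in the worst case. The contributions are as follows.
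\begin{itemize}
\item For an affine range policy, every collision-free controller needs a gap of at least $e^{\gamma N-O(\log^2N)}$. It tolerates additive driver errors of size at most $e^{-\gamma N+O(\log^2N)}$. Here $\gamma$ is the worst-case amplification rate of the drivers \emph{without} control.
\item A CBF filter with no slack variables and no follower measurements matches both bounds up to a factor $e^{O(\log^2N)}$. Thus neither the delays nor the follower measurements affect the optimal exponent.
\item For randomly placed CAVs and no additive errors, safety can be guaranteed at a finite mean spacing if the penetration rate exceeds $1-e^{-\gamma}$. It cannot if the rate is smaller.
\item For nonlinear range policies that are string unstable over the operating range, we find the exact exponent of the gap needed for wave-free operation.
\end{itemize}

The main difficulty is the lower bound. A change of sensitivity multiplies the stimulus that a driver already feels, so even a gentle deceleration can seed a wave. The CAV sees this wave and may try to cancel it, with signals exponentially larger than the seed. We show that any signal strong enough to arrive in time would itself be a larger seed.

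Several tools have known ancestors. Building a harmful time-varying perturbation from the closed-loop signal is a standard idea in robust control~\cite{kp,shamma}. The uncertainty threshold principle~\cite{athans} is an early example of multiplicative uncertainty defeating feedback. Our rate $\gamma$ is an analogue of the logarithm of a joint spectral radius~\cite{rota}, and our propagation estimate is of Lieb--Robinson type~\cite{lr}. The filter uses the predictor-based CBF idea of~\cite{molnar,source}.

Section~\ref{sec:model} states the model and Section~\ref{sec:prelim} defines $\gamma$. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:num} evaluates them for sample parameters. The longer proofs are in the appendices.

\section{Mixed-autonomy traffic with delays and time-varying drivers}\label{sec:model}

As in~\cite{source}, vehicle $-1$ is the head vehicle, vehicle $0$ is the CAV, and vehicles $1,\dots,N$ are HVs. Vehicle $i$ has speed $v_i$, acceleration $a_i=\dot v_i$, and gap $s_i$, with $\dot s_i=v_{i-1}-v_i$.

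{\bf Human drivers:} The HVs follow the optimal velocity model
\begin{equation}\label{eq:ovm}
a_i=\alpha_i(t)\,\big(V(s_i)-v_i\big)+\beta_i(t)\,(v_{i-1}-v_i)+w_i(t).
\end{equation}
The sensitivity $\theta_i=(\alpha_i,\beta_i)^\top$ is any measurable signal with values in a compact set $\Theta\subset(0,\infty)^2$. The additive error $w_i$ is measurable with $|w_i|\le\epsilon$, where $0\le\epsilon\le1$. The case $\epsilon=0$ is included.

{\bf Head vehicle:} Its speed stays in $[\vl,v^*]$, where $0<\vl<v^*$. Its acceleration stays in $[\underline a,\bar a]$, where $\underline a<0<\bar a$.

{\bf Delays:} The CAV obeys $\dot v_0(t)=u(t-\tau_u)$, with actuator delay $\tau_u>0$. The controllers that we construct receive their measurements with a sensor delay $\tau_y\ge0$.

{\bf Initial state:} For $t\le0$ the traffic is in equilibrium at speed $v^*$. Each HV has gap $s^*$, where $V(s^*)=v^*$, and the CAV has gap $D\ge0$.

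A \emph{scenario} is a choice of the signals $v_{-1}$, $\theta_i$, and $w_i$.

\begin{definition}[Controller]\label{def:controller}
A controller assigns to each scenario a locally integrable command $u$, equal to zero for $t<0$, with two properties. Scenarios that agree up to time $t$ give commands that agree up to time $t$. The resulting speed satisfies $0\le v_0\le v_{\max}$, for a fixed $v_{\max}\ge v^*$.

A scenario together with its closed-loop trajectory is a \emph{run}. The controller is \emph{collision-free} if $s_i\ge0$ for $0\le i\le N$ at all times in all runs. It is \emph{safe} if $s_i\ge\psi v_i\ge0$ in the same sense, where $\psi>0$ is a prescribed time headway.
\end{definition}

This definition covers state and output feedback with any sensor delays and any memory. The controller may even know the current sensitivities and errors of all drivers.

Except in Section~\ref{sec:nonlinear} and Appendix~\ref{app:nonlinear}, we use the linearized range policy, as does the theory in~\cite{source}.

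\begin{assumption}\label{as:affine}
$V(s)=v^*+\kappa(s-s^*)$ with $\kappa>0$. The equilibrium gap $S(v)=V^{-1}(v)$ satisfies $S(v)>\psi v$ on $[\vl,v^*]$.
\end{assumption}

Define the \emph{stimulus} $z_i=(V(s_i)-v_i,\;v_{i-1}-v_i)^\top$. It vanishes at every equilibrium, so varying the sensitivities does not disturb steady traffic. With $b=(0,1)^\top$ and $\mathbf 1=(1,1)^\top$, the model becomes
\begin{equation}\label{eq:z}
\dot z_i=M(\theta_i,\kappa)z_i+b\,a_{i-1}-\mathbf 1w_i,\qquad
a_i=\theta_i^\top z_i+w_i,\qquad
M(\theta,\kappa)=\begin{bmatrix}-\alpha&\kappa-\beta\\-\alpha&-\beta\end{bmatrix}.
\end{equation}

\begin{assumption}[Individual stability]\label{as:stable}
There are $C_0,\lambda>0$ such that, for every measurable $\theta(t)\in\Theta$, the solutions of $\dot z=M(\theta(t),\kappa)z$ satisfy $|z(t)|\le C_0e^{-\lambda(t-t')}|z(t')|$ for $t\ge t'$.
\end{assumption}

For example, $|z|^2$ is a common Lyapunov function if $(\kappa-\alpha-\beta)^2<4\alpha\beta$ on $\Theta$.

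\begin{assumption}[Variability and string instability]\label{as:unstable}
$\Theta$ contains a closed disc of radius $\delta>0$ whose center $\tn=(\alpha^\circ,\beta^\circ)^\top$ satisfies $\alpha^\circ+2\beta^\circ<2\kappa$.
\end{assumption}

For the nominal driver $\tn$, the transfer function from $a_{i-1}$ to $a_i$ is
\begin{equation}
G(\zeta)=\frac{\beta^\circ\zeta+\alpha^\circ\kappa}{\Pi(\zeta)},\qquad
\Pi(\zeta)=\zeta^2+(\alpha^\circ+\beta^\circ)\zeta+\alpha^\circ\kappa .
\end{equation}
The one from $a_{i-1}$ to $z_i$ is $(\kappa-\beta^\circ,\;\zeta+\alpha^\circ)^\top/\Pi$, and the one from $w_i$ to $a_i$ is $\zeta^2/\Pi$. The inequality in Assumption~\ref{as:unstable} is equivalent to $\|G\|_\infty>1$. It also implies $\beta^\circ<\kappa$.

We write $\bar\theta=\max_\Theta|\theta|$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend on the model data, including $\delta$ and the delays. They do not depend on $N$, $D$, $\epsilon$, or the controller.

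\section{Preliminaries on worst-case amplification}\label{sec:prelim}

Consider $n$ drivers~\eqref{eq:z} with $w_i=0$ and $z_i(0)=0$, behind a vehicle whose acceleration is a prescribed signal $f$.

\begin{definition}[Amplification rate]
Let $\Gamma_n$ be the supremum of $|a_n(t)|$ over all times, all inputs with $|f|\le1$, and all sensitivity signals. Set $\Gamma_0=1$. By linearity $\Gamma_{n+m}\le\Gamma_n\Gamma_m$, so we may define
\begin{equation}
\gamma=\lim_{n\to\infty}\frac{\log\Gamma_n}{n}=\inf_{n\ge1}\frac{\log\Gamma_n}{n}.
\end{equation}
\end{definition}

The rate depends only on $\Theta$ and $\kappa$. Applying Assumption~\ref{as:stable} once for each driver gives
\begin{equation}\label{eq:kernel}
|a_n(t)|\le C_1^n\int_0^t\frac{r^{n-1}}{(n-1)!}\,e^{-\lambda r}\,|f(t-r)|\diff r,\qquad C_1=C_0\bar\theta .
\end{equation}
For $|f|\le1$, the part with $r\ge Ln$ is at most $e^{-\lambda Ln/2}(2C_1/\lambda)^n$. We fix $L$ so large that this is at most $1/2$ for all $n\ge1$. Thus \emph{inputs older than $Ln$ contribute at most $1/2$ to $a_n(t)$}. We call this the memory bound.

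\begin{proposition}[Size of the rate]\label{prop:rate}
Under Assumptions~\ref{as:affine}--\ref{as:unstable}, we have $\gamma\ge\log\|G\|_\infty>0$ and
\begin{equation}\label{eq:twosided}
e^{\gamma n}\le\Gamma_n\le Cn^3e^{\gamma n},\qquad n\ge1.
\end{equation}
If $\Theta$ lies within a sufficiently small distance $r$ of $\tn$, then Assumption~\ref{as:stable} is automatic and $\gamma=\log\|G\|_\infty+O(r)$.
\end{proposition}

\begin{proof}
Nominal drivers with a sinusoidal input give $\Gamma_n\ge\|G\|_\infty^n$. The first inequality in~\eqref{eq:twosided} holds by definition, and the second is proved in Appendix~\ref{app:restart}.

For small $r$, a quadratic Lyapunov function for the Hurwitz matrix $M(\tn,\kappa)$ works on all of $\Theta$. Regard $(\theta_i-\tn)^\top z_i$ as an additive error. The small-gain theorem then bounds the $L_2$ gain of each driver by $g=\|G\|_\infty+O(r)$. The last driver maps $L_2$ boundedly into $L_\infty$. The memory bound therefore gives $\Gamma_n\le\frac12+Cg^{n-1}\sqrt{Ln}$, and so $\gamma\le\log g$.
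\end{proof}

The following elementary example serves as a baseline.

\begin{example}[Constant known drivers need only a linear gap]\label{ex:exact}
Let $\Theta=\{\tn\}$ and $\epsilon=0$. Choose $H_0>0$ with $|G(\mathrm j\omega)|^2\le1+H_0^2\omega^2$ for all $\omega$. Let $v_0-v^*$ be the signal $v_{-1}-v^*$, delayed by $\tau_u+\tau_y$ and filtered by $(1+H\zeta)^{-1}(1+H_0\zeta)^{-N}$.

The acceleration after the first factor is at most $(v^*-\vl)/H$ in magnitude. The map from this acceleration to any $z_i$ has $L_2$-to-$L_\infty$ gain at most $C$. It has memory $O(N)$, as in~\eqref{eq:kernel}, so its peak gain is at most $C\sqrt N$. The choice $H=C\sqrt N$ thus makes all stimuli small.

To control the speeds as well, note that $v_0-v_i$ is obtained from the same acceleration through $(1-G^i)\zeta^{-1}(1+H_0\zeta)^{-N}$. On the imaginary axis its modulus is at most $C\min\{N,1/|\omega|\}$, so its $L_2$ norm is at most $C\sqrt N$ and its peak gain is at most $CN$. Hence $H=CN$ keeps every follower close to the equilibrium with speed $v_0$, and therefore safe. The gap of the CAV shrinks by at most $(v^*-\vl)(\tau_u+\tau_y+H+NH_0)$. So $D=O(N)$ suffices.
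\end{example}

\section{Limits of robust safety under delays, disturbances, and driver variability}\label{sec:main}

\subsection{A lower bound for every controller}

\begin{theorem}[Necessary gap and error level]\label{th:lower}
Under Assumptions~\ref{as:affine}--\ref{as:unstable}, and with $\tau_u>0$, a collision-free controller can exist only if
\begin{equation}\label{eq:lower}
\frac1{D+1}+\epsilon\le\exp\big(-\gamma N+C\log^2(N+1)\big).
\end{equation}
\end{theorem}

\begin{proof}
The proof follows the largest stimulus $m_j$ that driver $j$ can experience in closed loop. It has three steps. First, the actuator delay forces $m_{j+1}\ge c\,m_j$. This limits the strength of the CAV's signals relative to $m_j$, so their effect at driver $j$ is negligible for a time proportional to $j$. Second, during this time driver $j$ can seed a wave that grows at the uncontrolled rate over a block of $cj$ further drivers. The platoon is covered by $O(\log N)$ such blocks. Third, a positivity argument shows that a large wave causes a collision. Appendices~\ref{app:restart} and~\ref{app:lower} give the details.
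\end{proof}

\subsection{A matching safety filter without follower measurements}

Let $v_p(t)=v_0(t+\tau_u)$, so that $\dot v_p=u$. For parameters $H>0$ and $B\ge0$, define the barrier
\begin{equation}\label{eq:h}
h(t)=s_0(t-\tau_y)-\int_{t-\tau_y}^{t+\tau_u}\big(v_0(r)-\vl\big)\diff r-H\big(v_p(t)-\vl\big)-\psi v^*-B .
\end{equation}
Both $v_p$ and $h$ can be computed from $s_0(t-\tau_y)$, $v_0(t-\tau_y)$, and past commands. Fix a gain $k_0>0$. Given any nominal command $u_{\rm nom}$ for which the closed loop is well posed, set
\begin{equation}\label{eq:qp}
u=\operatorname*{argmin}_{u'\in\mathbb R}|u'-u_{\rm nom}|^2\quad\text{s.t.}\quad
\vl\le v_p+Hu'\le\min\big\{v^*,\ \vl+k_0\max\{h,0\}\big\}.
\end{equation}
The feasible set is always a nonempty interval. For later use we allow any preceding vehicle that satisfies
\begin{equation}\label{eq:leader}
\int_t^{t'}(v_{-1}-\vl)\ge-B,\qquad\int_t^{t'}(v_{-1}-v^*)\le B\qquad\text{for all }t\le t'.
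\end{equation}
The head vehicle of Section~\ref{sec:model} satisfies~\eqref{eq:leader} with $B=0$.

\begin{theorem}[Sufficient gap and error level]\label{th:upper}
Under Assumptions~\ref{as:affine}--\ref{as:unstable}, there are constants $C_*$ and $\bar s$ with the following property. Put $H_N=C_*(N+1)^3e^{\gamma N}$. Suppose that~\eqref{eq:leader} holds, $H\ge H_N$, $\epsilon\le1/H_N$, and
\begin{equation}\label{eq:D}
D\ge\psi v^*+B+(v^*-\vl)\big(H+\tau_u+\tau_y+1/k_0\big).
\end{equation}
Then the filter~\eqref{eq:qp} is safe, and every HV gap stays below $\bar s$. If the largest feasible command is always used, then also $s_0\le D+B$.
\end{theorem}

\begin{proof}
\step{I: Safety of the CAV.} The constraint gives $v_p+H\dot v_p\in[\vl,v^*]$. Hence $v_p\in[\vl,v^*]$ and $|u|\le(v^*-\vl)/H$. Differentiating~\eqref{eq:h} gives
\[
\dot h=v_{-1}(t-\tau_y)-(v_p+Hu),
\]
and~\eqref{eq:D} gives $k_0h(0)\ge v^*-\vl$.

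While $h\le0$ we have $\dot h=v_{-1}(t-\tau_y)-\vl$. So $h\ge-B$ by~\eqref{eq:leader}, and~\eqref{eq:h} yields $s_0\ge\psi v^*\ge\psi v_0$. With the largest feasible command, $\dot h=v_{-1}(t-\tau_y)-v^*$ while $h\ge h(0)$. So $h\le h(0)+B$, which gives $s_0\le D+B$.

\step{II: Bound the stimuli.} The error $w_k$ alone produces an acceleration of at most $C\epsilon$ in driver $k$. By superposition,
\[
\sup|a_i|\le\Gamma_i\sup|u|+C\epsilon\sum_{k=1}^i\Gamma_{i-k},\qquad
\sup|z_i|\le C\big(\sup|a_{i-1}|+\epsilon\big).
\]
By~\eqref{eq:twosided} and $\gamma>0$, the sum $Z=\sum_{i=1}^N|z_i|$ is at most $C(N+1)^3e^{\gamma N}(1/H+\epsilon)\le2C/C_*$.

\step{III: Safety of the HVs.} We have $|v_i-v_0|\le Z$ and $|V(s_i)-v_0|\le2Z$. For large $C_*$, the pair $(s_i,v_i)$ is therefore uniformly close to $(S(v_0),v_0)$. Since $S(v)>\psi v>0$ on $[\vl,v^*]$, the claims follow.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} together give the following law.

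\begin{corollary}[Exponential gap law]\label{cor:law}
Let Assumptions~\ref{as:affine}--\ref{as:unstable} hold, and fix $\tau_u>0$ and $\tau_y\ge0$. For $\epsilon=0$, the infimum $D_N$ of the gaps that admit a collision-free controller satisfies
\begin{equation}
\log D_N=\gamma N+O(\log^2N).
\end{equation}
For general $\epsilon$, let $X=\min\{D,1/\epsilon\}$. As $X\to\infty$, the largest number of followers that admits a collision-free controller is
\begin{equation}
\frac{\log X}{\gamma}+O\big((\log\log X)^2\big).
\end{equation}
Both statements also hold for safe controllers, and for controllers that measure only the delayed gap and speed of the CAV.
\end{corollary}

\begin{remark}[Effect of information, delays, and variability]
Perfect information about the followers can change only the error terms in Corollary~\ref{cor:law}. In~\eqref{eq:D}, the two delays cost the fixed distance $(v^*-\vl)(\tau_u+\tau_y)$. Driver variability has a different effect. The gap is $O(N)$ without it, by Example~\ref{ex:exact}. It is at least $\|G\|_\infty^{N-o(N)}$ for every fixed $\delta>0$.
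\end{remark}

\subsection{Many CAVs and the critical penetration rate}

Now let infinitely many vehicles $0,1,2,\dots$ follow the head vehicle, and let $\epsilon=0$. Vehicle $0$ is a CAV. Each other vehicle is a CAV with probability $p\in(0,1)$, independently.

A \emph{design} chooses the initial gaps of the CAVs and one joint causal controller for all of them. It may depend on the whole arrangement of vehicles. Each CAV has the actuator delay and speed limits of Section~\ref{sec:model}. Let $\Sigma_n$ be the sum of the initial gaps of vehicles $0,\dots,n$, and define
\begin{equation}
p_c=1-e^{-\gamma},\qquad \lambda_p=-\log(1-p),\qquad E(p)=\max\{1,\gamma/\lambda_p\}.
\end{equation}

\begin{theorem}[Critical penetration rate]\label{th:pc}
Under Assumptions~\ref{as:affine}--\ref{as:unstable}, with $\tau_u>0$ and $\epsilon=0$, the following hold almost surely.
\begin{enumerate}
\item Every collision-free design has $\Sigma_n\ge n^{E(p)-o(1)}$. In particular, if $p<p_c$, the mean spacing $\Sigma_n/n$ tends to infinity.
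\item There is a safe design with $\Sigma_n=n^{E(p)+o(1)}$, and with $\Sigma_n=O(n)$ if $p>p_c$. Each CAV uses only its own delayed gap and speed, and the numbers of consecutive HVs directly ahead of it and behind it. The gaps of vehicles $0,\dots,n$ sum to at most $C\Sigma_n$ at all times.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $R_n$ be the length of the longest group of consecutive HVs among vehicles $1,\dots,n$. By the Erd\H os--R\'enyi law~\cite{er}, $R_n/\log n\to1/\lambda_p$ almost surely. The vehicle directly ahead of this group is a CAV.

Give all drivers outside the group the constant sensitivity $\tn$. The command of this CAV is then a controller for $R_n$ followers, in the sense of Definition~\ref{def:controller}. The role of $s_0$ is played by the sum of all gaps between the head vehicle and this CAV. That sum is nonnegative, and initially it is at most $\Sigma_n$. Theorem~\ref{th:lower} gives
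\[
\Sigma_n+1\ge\exp\big(\gamma R_n-C\log^2(R_n+1)\big)=n^{\gamma/\lambda_p-o(1)}.
\]
The HV gaps alone give $\Sigma_n\ge(1-p-o(1))s^*n$.

2) Number the CAVs $k=0,1,\dots$, and let $N_k$ be the number of HVs directly behind CAV $k$. These numbers are independent, with $\Pr(N_k=m)=p(1-p)^m$. Set $N_{-1}=0$. CAV $k$ uses the largest feasible command in~\eqref{eq:qp}, with $H=H_{N_k}$, with $B=\bar sN_{k-1}$, and with equality in~\eqref{eq:D}.

We apply Theorem~\ref{th:upper} by induction on $k$. The speed of the vehicle ahead of CAV $k$ equals that of CAV $k-1$, minus the derivative of a sum of $N_{k-1}$ gaps. These gaps lie in $[0,\bar s]$, and the speed of CAV $k-1$ lies in $[\vl,v^*]$. So~\eqref{eq:leader} holds. Hence the design is safe, and each gap stays below a constant multiple of its initial value.

By~\eqref{eq:D}, $\Sigma_n\le C\sum_{k\le n}H_{N_k}$. The moment $\mathbb E H_{N_k}^r$ is finite whenever $r\gamma<\lambda_p$. For any such $r\in(0,1]$, the strong law of large numbers gives
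\[
\sum_{k\le n}H_{N_k}\le\Big(\sum_{k\le n}H_{N_k}^r\Big)^{1/r}=O(n^{1/r}).
\]
If $p>p_c$ we may take $r=1$. Otherwise we let $r$ increase to $1/E(p)$.
\end{proof}

\subsection{Nonlinear range policies}\label{sec:nonlinear}

For nonlinear $V$, equation~\eqref{eq:z} holds exactly with $\kappa$ replaced by $V'(s_i(t))$. Large waves may now saturate without a collision, so we ask for the gap needed to keep waves small. Write $\Gamma_n(\kappa)$ and $\gamma(\kappa)$ for the quantities of the affine model with slope $\kappa$.

\begin{assumption}\label{as:nonlinear}
$V$ is Lipschitz. On a compact interval $\mathcal I\subset(0,\infty)$ containing $s^*$, it is $C^2$ with $V'>0$ and inverse $S$. The interior of $V(\mathcal I)$ contains $[\vl,v^*]$, and $S(v)>\psi v$ on $[\vl,v^*]$. With $\mathcal K=V'(\mathcal I)$, Assumption~\ref{as:stable} holds uniformly over measurable slopes $\kappa(t)\in\mathcal K$. Assumption~\ref{as:unstable} holds with one $\tn$ for all $\kappa\in\mathcal K$.
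\end{assumption}

Call a controller \emph{$\rho$-wave-free} if, in every run, $s_0\ge0$ and all followers satisfy $s_i\in\mathcal I$ and $|z_i|\le\rho$.

\begin{theorem}[Gap law for the nonlinear model]\label{th:nonlinear}
Let Assumption~\ref{as:nonlinear} hold, with $\tau_u>0$ and $\epsilon=0$. There is $\rho_0>0$ such that, for each fixed $\rho\in(0,\rho_0]$, the infimum $D_N$ of the gaps that admit a $\rho$-wave-free controller satisfies
\begin{equation}
\lim_{N\to\infty}\frac{\log D_N}{N}=\gamma^*:=\sup_{\vl<v<v^*}\gamma\big(V'(S(v))\big).
\end{equation}
The filter~\eqref{eq:qp} attains this rate and is safe.
\end{theorem}

\begin{proof}
On a block of fixed length, the difference of two runs obeys a linear system with nearly constant slope. This allows the affine argument to be used locally. See Appendix~\ref{app:nonlinear}.
\end{proof}

\section{Numerical evaluation}\label{sec:num}

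By Proposition~\ref{prop:rate}, $p_c\ge1-1/\|G\|_\infty$, with equality in the limit where $\Theta$ shrinks to $\tn$. The peak gain has a closed form~\cite[Lemma~1]{bt2}. Table~\ref{tab} evaluates it at $\kappa\approx1.555\,\mathrm s^{-1}$, the slope of the range policy of~\cite{source} at $20$ m/s. The first row uses the sensitivities of~\cite{source}, and the other rows are illustrative.

\begin{table}[h]
\centering
\caption{Limiting values for vanishing driver variability}\label{tab}
\begin{tabular}{ccccc}
\hline
$(\alpha^\circ,\beta^\circ)$&$\|G\|_\infty$&$\gamma$&Followers per doubling of the gap&$p_c$\\
\hline
$(0.6,\,0.9)$&$1.023$&$0.022$&$31$&$2.2\%$\\
$(0.6,\,0.6)$&$1.087$&$0.083$&$8.3$&$8.0\%$\\
$(0.4,\,0.5)$&$1.154$&$0.144$&$4.8$&$13.4\%$\\
\hline
\end{tabular}
\end{table}

The cosine range policy of~\cite{source} has slopes in $(1.2,\pi/2]$ at equilibrium speeds from $6.3$ to $28.7$ m/s. Let $\Theta$ be a disc of radius at most $0.1$ about $(0.6,0.9)$. The criterion $(\kappa-\alpha-\beta)^2<4\alpha\beta$ then holds for all these slopes. With $\psi=1$ s, Theorem~\ref{th:nonlinear} applies, for example, to $\vl=10$ m/s and $v^*=20$ m/s.

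These values describe asymptotic rates. The constants in our error terms are not optimized, and the theorems give no useful bound for a platoon of a few vehicles.

\section{Conclusion}

For string unstable drivers with an affine range policy, arbitrarily small time variation of the sensitivities makes the gap needed for guaranteed safety exponential in the number of followers. With a positive actuator delay, no controller improves on the amplification rate of the uncontrolled drivers. A filter that ignores the followers attains this rate. The same rate fixes the critical penetration of randomly placed CAVs.

The lower bounds are worst-case statements and place no limit on how fast the sensitivities change. We have not treated random or rate-limited variation, or human reaction delays. It also remains open whether $\Sigma_n=O(n)$ is possible at $p=p_c$, and when the waves of Theorem~\ref{th:nonlinear} lead to collisions.

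\appendices
\section{Growth of stimuli under an arbitrary controller}\label{app:restart}

Fix a controller. Nothing in this appendix requires it to be collision-free. Fix $N'\le N$, and let $\mathcal R$ be the set of runs in which $w_i\equiv0$ for $i\ge2$ and $\theta_i\equiv\tn$ for $i>N'$. Put $\ell=\tau_u/2$ and
\begin{equation}
\mu_j(t)=\int_t^{t+\ell}|z_j|,\qquad m_j=\sup_{\mathcal R}\,\sup_{t\ge0}\mu_j(t).
\end{equation}
Each $m_j$ is finite. Indeed, $z_1-b(v_0-v^*)$ solves a stable system with bounded inputs, and the later stimuli are bounded in turn.

Write $z_{i,1}$ for the first component of $z_i$. By~\eqref{eq:z}, runs in $\mathcal R$ satisfy $|\dot z_{i,1}|\le C|z_i|$ for $i\ge2$, and $|\dot z_i|\le C(|z_i|+|z_{i-1}|)$ for $i\ge3$. Hence
\begin{equation}\label{eq:point}
|z_{i,1}(t)|\le C\mu_i(t)\quad(i\ge2),\qquad
|z_i(t)|\le C\big(\mu_i(t)+\mu_{i-1}(t)\big)\quad(i\ge3).
\end{equation}

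\subsection{The restart lemma}

A \emph{test} of length $n$ consists of sensitivity signals $\vartheta_1,\dots,\vartheta_n$ on $\mathbb R$, a time $T>0$, and a unit vector $\xi\in\mathbb R^2$. Consider a nominal driver with additive error $d$, behind a vehicle of constant speed. Let it be followed by $n$ error-free drivers with sensitivities $\vartheta_k$. If all stimuli vanish at time $0$, the stimulus of the last driver satisfies
\[
\xi^\top z_{\rm last}(T)=\int_0^Tq(t)\,d(t)\diff t .
\]
This defines the \emph{kernel} $q$ of the test, which we extend by zero outside $[0,T]$. The test is \emph{allowed at $j$} if $j\le N'$, $j+n\le N$, and $\vartheta_k\equiv\tn$ whenever $j+k>N'$.

\begin{lemma}[Restart]\label{lem:restart}
There are constants $c,C_2>0$ with the following property. Take a run in $\mathcal R$, a time $t_0\ge0$, and a test allowed at $j$. Put $T'=T+\ell$. Suppose that $T\le\ell$ or that $j\ge\max\{3,C_2T'\}$. Then some run in $\mathcal R$ agrees with the given one up to $t_0$ and satisfies, at some $t_1\in[t_0,t_0+T']$,
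\begin{equation}\label{eq:restart}
|\xi^\top z_{j+n}(t_1)|\ge c\,\frac{\|q\|_{L_1}}{T'}\,\mu_j(t_0)-R .
\end{equation}
Here $\mu_j(t_0)$ refers to the given run. The remainder is $R=0$ if $T\le\ell$, and $R=(C_2T'/j)^jm_1$ otherwise.
\end{lemma}

\begin{proof}
Let $I=[t_0,t_0+\ell]$. We change only $\theta_j,\dots,\theta_{j+n}$, and only after $t_0$. By causality and the actuator delay, the motion of vehicles $0,\dots,j-1$ is unchanged up to $t_0+2\ell$. For any two such runs, Gr\"onwall's inequality for $(s_j,v_j)$ gives
\begin{equation}\label{eq:gronwall}
\sup_I|z_j-z_j'|\le C\int_I|\theta_j-\theta_j'|\,|z_j'| .
\end{equation}

\step{I: Construct two continuations.} Let $\sigma\in[t_0-T,t_0+\ell]$. Define the run $P$ by setting, for $t>t_0$,
\[
\theta_j(t)=\tn,\qquad\theta_{j+k}(t)=\vartheta_k(t-\sigma),\quad1\le k\le n .
\]
The restriction of $z_j^P$ to $I$ does not depend on $\sigma$. By~\eqref{eq:gronwall}, $\mu:=\int_I|z_j^P|\ge c\,\mu_j(t_0)$.

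Let $0<\delta_0\le\delta$. The run $Q$ has the same scenario as $P$, except that on $(t_0,t_0+\ell]$
\[
\theta_j(t)=\tn+\delta_0\operatorname{sgn}q(t-\sigma)\,\frac{z_j^P(t)}{|z_j^P(t)|}.
\]
The added term is zero where $q(t-\sigma)$ or $z_j^P(t)$ vanishes. Both runs belong to $\mathcal R$.

\step{II: Choose the shift.} Put $d=(\theta_j^Q-\tn)^\top z_j^Q$ for $t>t_0$. This signal is supported in $I\cap[\sigma,\sigma+T]$. By~\eqref{eq:gronwall}, $\sup_I|z_j^Q-z_j^P|\le C\delta_0\mu$, so
\[
q(t-\sigma)\,d(t)\ge\delta_0\,|q(t-\sigma)|\,\big(|z_j^P(t)|-C\delta_0\mu\big),\qquad t\in I .
\]
The integral of the right side over $t\in I$ and $\sigma\in[t_0-T,t_0+\ell]$ equals $\delta_0\|q\|_{L_1}\mu\,(1-C\delta_0\ell)$. Fix $\delta_0$ so that $C\delta_0\ell\le1/2$. Then for some $\sigma$,
\begin{equation}\label{eq:main}
\int_Iq(t-\sigma)\,d(t)\diff t\ge\frac{\delta_0\,\mu\,\|q\|_{L_1}}{2T'},\qquad\int_I|d|\le2\delta_0\mu .
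\end{equation}
Fix this $\sigma$ and set $t_1=\sigma+T$.

\step{III: Bound the reaction of the controller.} Let $\Delta$ denote the value in $Q$ minus the value in $P$. All state differences vanish at $t_0$. For $i\ge1$ and $t>t_0$,
\begin{equation}\label{eq:diff}
\Delta\dot s_i=\Delta v_{i-1}-\Delta v_i,\qquad
\Delta\dot v_i=(\theta_i^P)^\top\Delta z_i+1_{\{i=j\}}\,d,\qquad
\Delta z_i=\begin{bmatrix}\kappa\Delta s_i-\Delta v_i\\ \Delta v_{i-1}-\Delta v_i\end{bmatrix}.
\end{equation}
By linearity, $\xi^\top\Delta z_{j+n}(t_1)$ is the response to $d$ plus the response to the changed motion of the vehicles ahead of $j$. The first part is the first integral in~\eqref{eq:main}. If $T\le\ell$, then $t_1\le t_0+2\ell$ and the second part is zero.

Otherwise $j\ge3$, and the second part is the response of drivers $2,\dots,j+n$ to the input $\Delta v_1$. Both runs lie in $\mathcal R$ and share $w_1$. Hence $|\Delta v_1|\le CT'm_1$ on $[t_0,t_0+T']$, whatever the controller does.

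Let $x_i$ be the gap and speed of driver $i$ in this response. By~\eqref{eq:diff}, $|x_i(t)|\le C\int_{t_0}^te^{C(t-r)}|x_{i-1}(r)|\diff r$, where $|x_1|$ stands for $|\Delta v_1|$. Iterating gives
\[
|x_i(t_1)|\le e^{CT'}\,\frac{(CT')^{i-1}}{(i-1)!}\;CT'm_1 .
\]
Only $i=j+n-1$ and $i=j+n$ enter $\Delta z_{j+n}$. If $j\ge CT'$, the bound is nonincreasing for $i\ge j$, and $e^{CT'}\le e^j$. Since $j!\ge(j/e)^j$, the second part is at most $(C_2T'/j)^jm_1$ for a suitable $C_2$.

Finally, in one of the runs $P$ and $Q$, the value $|\xi^\top z_{j+n}(t_1)|$ is at least half of $|\xi^\top\Delta z_{j+n}(t_1)|$. This proves~\eqref{eq:restart}.
\end{proof}

\subsection{Three tests}

{\bf The short test.} Take $n=1$, $\vartheta_1\equiv\tn$, $T=\ell$, and $\xi=(1,0)^\top$. Up to time reversal, its kernel is the impulse response of $(\kappa-\beta^\circ)\zeta^2/\Pi^2$ on $[0,\ell]$. This response is analytic and not identically zero, so $\|q\|_{L_1}>0$. Lemma~\ref{lem:restart} and the first bound in~\eqref{eq:point} give a constant $K\ge1$ with
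\begin{equation}\label{eq:slow}
m_j\le Km_{j+1},\qquad1\le j<N'.
\end{equation}

{\bf The extremal test.} For each $n$ there is a test of length $n$ with
\begin{equation}\label{eq:long}
T=Ln,\qquad\|q\|_{L_1}\ge c\,n^{-2}\Gamma_n .
\end{equation}
To construct it, choose sensitivities, an input with $|f|\le1$, and a time at which $|a_n|\ge\frac34\Gamma_n$. Delete the input older than $Ln$, and shift time so that the chosen instant becomes $T$. The memory bound and $\Gamma_n\ge1$ give $|a_n(T)|\ge\frac14\Gamma_n$. So $\xi^\top z_n(T)\ge\Gamma_n/(4\bar\theta)$ for some unit vector $\xi$.

The nominal driver at the front of the test has acceleration $f$ if its error is $d=f-(\tn)^\top\bar z$, where
\[
\dot{\bar z}_1=\kappa\bar z_2-f,\qquad\dot{\bar z}_2=-f,\qquad\bar z(0)=0.
\]
On $[0,T]$ we have $|d|\le Cn^2$. This proves~\eqref{eq:long}.

{\bf The nominal test.} The same construction with all sensitivities equal to $\tn$ gives a test with $T=Ln$ and $\|q\|_{L_1}\ge c\,n^{-2}\|G\|_\infty^n$.

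\subsection{Growth over blocks}

Choose $c_0\in(0,1]$ with $C_2(L+\ell)c_0\le1/(2K)$. For $3\le j\le N'$ and $1\le n\le c_0j$, Lemma~\ref{lem:restart} applies to the extremal and nominal tests whenever they are allowed at $j$. By~\eqref{eq:slow}, its remainder satisfies
\[
R\le(2K)^{-j}m_1\le2^{-j}m_j .
\]
After taking the supremum over the given run and $t_0$, the main term of~\eqref{eq:restart} is at least $cj^{-3}m_j$. It therefore exceeds $2R$ for all $j\ge j_0$, where $j_0\ge2/c_0$ is a constant. The extremal test, together with~\eqref{eq:point} and~\eqref{eq:slow}, now gives
\begin{equation}\label{eq:block}
m_{j+n}\ge c\,n^{-3}\,\Gamma_n\,m_j,\qquad j\ge j_0,\quad1\le n\le c_0j,\quad j+n\le N'.
\end{equation}
The nominal test at $j=N'$ gives
\begin{equation}\label{eq:tail}
\sup_{\mathcal R}\sup_t|z_N(t)|\ge c\,n^{-3}\,\|G\|_\infty^n\,m_{N'},\qquad N'\ge j_0,\quad1\le n=N-N'\le c_0N'.
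\end{equation}

Starting from any $j\le N'$, use~\eqref{eq:slow} at most $j_0$ times, until the index reaches $j_0$ or $N'$. Then use~\eqref{eq:block} with the largest permitted $n$. Each block except the last multiplies the index by at least $1+c_0/2$. So $O(\log(N+1))$ blocks reach $N'$, and each loses at most a factor $CN^3$ against $e^{\gamma n}$. Writing $\Lambda=\log^2(N+1)$, we obtain
\begin{equation}\label{eq:growth}
m_{N'}\ge e^{\gamma(N'-j)-C_3\Lambda}\,m_j,\qquad1\le j\le N',
\end{equation}
where $C_3$ does not depend on $N'$.

\begin{proof}[Proof of the upper bound in~\eqref{eq:twosided}]
Take $u\equiv0$, $\epsilon=1$, and $N'=N$. The numbers $m_j$ then do not depend on $N$, which may be arbitrarily large. We have $m_1>0$, so all $m_j$ are positive by~\eqref{eq:slow}. Also $m_j\le C\Gamma_{j-2}$ for $j\ge2$, because $a_1$ is bounded.

Fix $n$ and $j\ge\max\{j_0,n/c_0\}$. Applying~\eqref{eq:block} $k$ times gives
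\[
(c\,n^{-3}\Gamma_n)^k\,m_j\le C\,\Gamma_{j+kn-2}.
\]
Taking $k$th roots and letting $k\to\infty$ gives $c\,n^{-3}\Gamma_n\le e^{\gamma n}$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Fix a collision-free controller, and set
\[
n=\Big\lceil\frac{(C_3+1)\Lambda}{\log\|G\|_\infty}\Big\rceil,\qquad N'=N-n .
\]
The left side of~\eqref{eq:lower} is at most $2$, so it suffices to treat large $N$. We may therefore assume that $N'\ge j_0$ and $2\le n\le c_0N'$.

\step{I: The first driver must feel a stimulus.} Let the head vehicle brake at rate $|\underline a|$ to $\vl$ and stay there, with $w_1=0$. We have
\[
0\le s_0+s_1=D+s^*+\int_0^t(v_{-1}-v_1).
\]
So $v_1$ must fall to $(v^*+\vl)/2$ by a time $t\le C(D+1)$. On the other hand, $|v_1(t)-v^*|\le\bar\theta\,(t/\ell+1)\,m_1$. Hence $m_1\ge c/(D+1)$.

Next let $w_1=\epsilon$ for $t>0$, with $\theta_1\equiv\tn$. The CAV does not accelerate before $\tau_u$. On $[0,\ell]$, the stimulus $z_1$ is therefore $\epsilon$ times a fixed nonzero function. Together, the two scenarios give
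\begin{equation}\label{eq:seed}
m_1\ge c\,\Big(\frac1{D+1}+\epsilon\Big).
\end{equation}

\step{II: Collision avoidance limits growth among the last $n$ drivers.} Fix a run in $\mathcal R$. Put $\nu=|V(0)|+1/\min_\Theta\alpha$ and $y_i=v_i+\nu$. If $y_{i-1}\ge0$, then $s_i\ge0$ and $|w_i|\le1$ give $\dot y_i\ge-(\alpha_i+\beta_i)y_i$. Since $y_0\ge0$, induction shows that $y_i\ge0$ for all $i$.

We have $|v_{N'}-v_0|\le\sum_{j\le N'}|z_j|$. By~\eqref{eq:growth}, the integral of $y_{N'}$ over any interval of length $\ell$ is therefore at most
\[
Y:=C\big(1+Ne^{C_3\Lambda}m_{N'}\big).
\]
For $i>N'$ the driver is nominal, so on all of $\mathbb R$
\[
\ddot y_i+(\alpha^\circ+\beta^\circ)\dot y_i+\alpha^\circ\kappa\,y_i=\beta^\circ\dot y_{i-1}+\alpha^\circ\kappa\,y_{i-1}.
\]
For any $t_*$, let $\chi(t)=\operatorname{sech}(r(t-t_*))$ and $J_i=\int_{\mathbb R}\chi y_i$. The weight satisfies $|\dot\chi|\le r\chi$ and $|\ddot\chi|\le r^2\chi$. Multiply the equation by $\chi$ and integrate by parts. There are no boundary terms, because speeds and HV accelerations are bounded. Since $y_i$ and $y_{i-1}$ are nonnegative,
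\[
\big(\alpha^\circ\kappa-(\alpha^\circ+\beta^\circ)r-r^2\big)J_i\le\big(\alpha^\circ\kappa+\beta^\circ r\big)J_{i-1}.
\]
With $r=c/n$ and $c$ small, this gives $J_i\le(1+1/n)J_{i-1}$. Hence $J_{N-2}\le eJ_{N'}\le CnY$.

As $t_*$ is arbitrary, the integral of $|v_{N-2}-v^*|$ over any interval of length $\ell$ is at most $CnY$. The impulse response of $G$ is bounded and decays exponentially, so $|v_{N-1}-v^*|\le CnY$. The map from $v_{N-1}-v^*$ to $z_N$ is stable and proper. Therefore
\begin{equation}\label{eq:positive}
\sup_{\mathcal R}\sup_t|z_N(t)|\le Cn\big(1+Ne^{C_3\Lambda}m_{N'}\big).
\end{equation}

\step{III: Compare the bounds.} By~\eqref{eq:tail}, \eqref{eq:positive}, and the choice of $n$,
\[
e^{(C_3+1)\Lambda}\,m_{N'}\le Cn^4\big(1+Ne^{C_3\Lambda}m_{N'}\big).
\]
Since $e^{\Lambda}/(Nn^4)\to\infty$, this forces $m_{N'}\le1$ for large $N$. Now~\eqref{eq:growth} with $j=1$ gives
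\[
m_1\le e^{-\gamma(N-n-1)+C_3\Lambda}\le e^{-\gamma N+C\Lambda}.
\]
Combining this with~\eqref{eq:seed} proves~\eqref{eq:lower}.\hfill$\square$

\section{Proof of Theorem \ref{th:nonlinear}}\label{app:nonlinear}

The constants of Appendix~\ref{app:restart}, including the one in~\eqref{eq:twosided}, can be chosen uniformly for $\kappa\in\mathcal K$. They depend on $\kappa$ only through its size, the stability constants, and the norm of the short kernel. That norm is positive and continuous on the compact set $\mathcal K$. In particular $0<\gamma^*<\infty$.

We first prove the upper bound. Fix $\eta>0$. By~\eqref{eq:twosided}, there is an $n$ such that
\[
\Gamma_n\big(V'(S(v))\big)+1\le e^{(\gamma^*+\eta)n}\qquad\text{for all }v\in(\vl,v^*).
\]
Use the filter~\eqref{eq:qp} with $B=0$ and equality in~\eqref{eq:D}. Step~I of the proof of Theorem~\ref{th:upper} is unchanged, and it gives $|u|\le A:=(v^*-\vl)/H$.

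Let $\rho'\le\rho$ be small, let $A\le\rho'$, and consider the times before $Z=\sum_i|z_i|$ first reaches $\rho'$. At these times $|V(s_i)-v_0|\le2\rho'$, so all HV gaps remain in $\mathcal I$. Over any period of length $Ln$, all slopes $V'(s_i(t))$ lie within $Cn\rho'$ of one value $V'(S(v))$ with $v\in(\vl,v^*)$.

Regard these slopes as given functions of time in~\eqref{eq:z}. The memory bound holds by Assumption~\ref{as:nonlinear}. For small $\rho'$, Gr\"onwall's inequality shows that freezing the slopes changes the response of $n$ drivers to a unit input of duration $Ln$ by at most $1/2$. Each block of $n$ drivers thus has peak gain at most $e^{(\gamma^*+\eta)n}$, and so $Z\le C_\eta e^{(\gamma^*+\eta)N}A$. If $H$ is a large constant multiple of $e^{(\gamma^*+\eta)N}$, this is at most $\rho'/2$. Then $Z$ never reaches $\rho'$. The filter is therefore $\rho$-wave-free, and it is safe as in Step~III of Theorem~\ref{th:upper}. This proves $\limsup N^{-1}\log D_N\le\gamma^*$.

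For the lower bound, fix a $\rho$-wave-free controller and take $N'=N$.

\step{I: The restart lemma holds locally.} The bounds~\eqref{eq:point} and~\eqref{eq:gronwall} use only a bound on the slope of $V$. The difference system~\eqref{eq:diff} holds with $\kappa$ replaced by the secant slope $\kappa_i(t)\in\mathcal K$ of $V$ between $s_i^P(t)$ and $s_i^Q(t)$. The bound on $R$ is therefore unchanged.

Use a test of the affine model with slope $\kappa\in\mathcal K$. Suppose that $|\kappa_i(t)-\kappa|\le\varepsilon'$ for $j\le i\le j+n$ and $t\in[t_0,t_0+T']$. By Gr\"onwall's inequality, the response to $d$ differs from its affine value by at most $C_{n,T}\,\varepsilon'\int|d|$. By~\eqref{eq:main}, Lemma~\ref{lem:restart} then holds with $c$ halved, provided that $\varepsilon'$ is small. For our three tests, the required smallness depends only on $n$.

In any run, all the values $v_i(t)$ and $V(s_i(t))$ for these $i$ and $t$ lie within
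\begin{equation}\label{eq:drift}
C(n+T')\max_{j\le i\le j+n}\sup_t|z_i(t)|
\end{equation}
of $v_j(t_0)$. Hence the slope condition holds with $\kappa=V'(s_j(t_0))$ whenever $\rho$ is small in terms of $n$.

\step{II: Stimuli are exponentially small in the interior.} For small $\rho$, the short test gives~\eqref{eq:slow}, with $K$ independent of $\rho$. Since $\min_{\mathcal K}\|G\|_\infty>1$, the nominal test gives a fixed $n_1$ and then a $\rho_0>0$ with the following property. If $\rho\le\rho_0$, then $m_{j+n_1}\ge2m_j$ for $j_1\le j\le N-n_1$, where $j_1$ is a constant. All $m_j$ are at most $\rho\ell$. Hence, by~\eqref{eq:point}, every run satisfies
\begin{equation}\label{eq:tiny}
\sup_t|z_j(t)|\le C\,2^{-(N-j)/n_1},\qquad j\ge j_1+2 .
\end{equation}

\step{III: Follow one wave at a chosen speed.} Fix $v\in(\vl,v^*)$ and put $\kappa=V'(S(v))$. Fix $0<\eta<\min\{\frac12,\gamma(\kappa)\}$. Apply the local lemma with the extremal test of length $n\ge2$ for the slope $\kappa$, and then use~\eqref{eq:point}. This turns a run, an index $j$, and a time $t_0$ into a new run, an index $j'\in\{j+n-1,j+n\}$, and a time $t_1$ with
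\begin{equation}\label{eq:iterate}
\mu_{j'}(t_1)\ge c\,n^{-3}e^{\gamma(\kappa)n}\mu_j(t_0)-CR\ge2e^{(\gamma(\kappa)-\eta)n}\mu_j(t_0)-CR .
\end{equation}
The second inequality holds once $n$ is large, and we fix such an $n$. Choose $r>0$ such that $U=[v-2r,v+2r]$ lies in $(\vl,v^*)$, and such that all slopes on $S(U)$ are close enough to $\kappa$ for this test. From now on, constants may depend on $v$, $\eta$, $n$, and $r$.

We may assume $D\le e^{\gamma^*N}$, since otherwise there is nothing to prove. Let $j=\lceil\eta N\rceil$, and let the head vehicle brake to $\vl$ and stay there. Since $s_0+\dots+s_j\ge0$, the speed $v_j$ must cross from $v+r$ to $v-r$ by a time $C(D+N)$. So there is a $t_0$ with
\[
|v_j(t_0)-v|\le r,\qquad\mu_j(t_0)\ge\frac{c}{D+N}.
\]

Iterate~\eqref{eq:iterate} as long as the indices stay below $(1-\eta)N$. There are at most $N$ steps. By~\eqref{eq:drift} and~\eqref{eq:tiny}, the speeds and the values $V(s_i)$ involved drift by at most $CN2^{-\eta N/n_1}$ in total. For large $N$ they remain in $U$, so the local lemma applies at every step.

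The remainder satisfies $R\le(C/N)^{\eta N}\rho\ell$, which is $o(1/(D+N))$. Each step therefore multiplies $\mu$ by at least $e^{(\gamma(\kappa)-\eta)n}$. At least $(1-2\eta)N/n-2$ steps are possible, and $\mu$ never exceeds $\rho\ell$. Hence
\[
D+N\ge c\,\exp\big((\gamma(\kappa)-\eta)(1-2\eta)N\big).
\]
Letting $N\to\infty$, then $\eta\to0$, and taking the supremum over $v$ gives $\liminf N^{-1}\log D_N\ge\gamma^*$.\hfill$\square$

\end{document}
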